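\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Rem}{Remark}[section]
\numberwithin{equation}{section}

\def\bbe{\mathbb E}
\def\bbp{\mathbb P}
\def\bbr{\mathbb R}

\begin{document}

\title{A reflection proof of the limiting law for the longest increasing
subsequence of a binary Markov random word}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $LI_n$ be the length of the longest weakly increasing
subsequence of a word of length $n$ generated by a homogeneous two-state
Markov chain. We give a short proof of the theorem of Houdr\'e and Litherland
identifying the limiting law of $LI_n$, for all transition probabilities and
any initial distribution. No invariance principle is used. For a symmetric
chain, exchanging two blocks of the word and reflecting one of them gives an
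exact reflection principle. With it, the theorem reduces to the asymptotics
of the letter counts, which are read off from a $2\times2$ matrix.
\end{abstract}

\section{Introduction}

Longest increasing subsequences of random words are closely tied to random
matrices. For iid uniform letters from an ordered alphabet of size $m$, the
length $LI_n$, once centered and scaled, converges in law to the largest
eigenvalue of the $m\times m$ traceless Gaussian Unitary Ensemble (GUE)
\cite{TW}, and the shape of the Robinson-Schensted-Knuth (RSK) Young diagram
converges to the whole spectrum \cite{Jo}. Kuperberg \cite{Ku} conjectured
that this persists for cyclic Markov chains, and Chistyakov and G\"otze
\cite{ChG} proved it for $m=2$. Houdr\'e and Litherland
\cite[Theorem~3.1]{HL} then treated every stationary binary chain. The limit
is a Brownian functional if the two letters are equally likely, and is normal
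otherwise. Their theorem, restated below as Theorem~\ref{thm}, is the subject
of this note.

The proof in \cite{HL} expresses $LI_n$ through the maximum and the endpoint
of a walk with Markovian steps, computes the covariances of that walk, and
invokes an invariance principle for dependent sequences. This last result,
which includes tightness in a function space, carries most of the weight. We
replace it by a bijection on words, which expresses the joint law of the
maximum and the endpoint of the symmetric walk through the law of the
endpoint alone. The eigenvalues of one $2\times2$ matrix then give the
centering, the variance and the normal limit of the endpoint, and also
control the maximum in the asymmetric case. Apart from the basic facts on
weak convergence in $\bbr$ and $\bbr^2$ (L\'evy's Continuity Theorem,
Slutsky's Lemma and the Continuous Mapping Theorem), the proof quotes only
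the classical formula \eqref{BM} for the maximum of Brownian motion, which
serves to recognize the limit.

The ingredients have precedents. The identity \eqref{LI} is the starting
point of \cite{HL}. The bijection \eqref{swap} is a lattice version, up to a
global change of sign, of the ``negative reflection principle'' found by
Cinque \cite{Ci} for the telegraph process. He notes that his principle
adapts to discrete motions, and illustrates this on the simple random walk.
Barrier probabilities for walks with Markovian steps were computed earlier by
B\"ohm \cite{Bo}, from Krattenthaler's enumeration of lattice paths by turns,
and a Pitman theorem for such walks is due to Hambly, Martin and O'Connell
\cite{HMO}. The eigenvalue computation is the two-state case of the classical
spectral method (see \cite{Na}). Our contribution is to show that these
elementary devices suffice for the whole theorem. All that we need from them
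is proved below.

The argument is specific to two letters. For larger alphabets the limiting
shape is obtained from invariance principles in \cite{HL2}, where Kuperberg's
conjecture is shown to hold for $m=3$ and to fail in general for $m\ge4$.
Houdr\'e and Kidonakis \cite{HK} study when such limits can be represented by
Gaussian matrices.

\section{Combinatorics}

Let $X_1,\dots,X_n$ be letters from $\{\alpha_1<\alpha_2\}$. Set $Z_k=+1$ if
$X_k=\alpha_1$ and $Z_k=-1$ if $X_k=\alpha_2$, and let
$$S_0=0,\qquad S_k=Z_1+\cdots+Z_k,\qquad M_n=\max_{0\le k\le n}S_k.$$
A longest weakly increasing subsequence takes, for some $0\le k\le n$, the
$(k+S_k)/2$ letters $\alpha_1$ up to position $k$, followed by the
$(n-k-S_n+S_k)/2$ letters $\alpha_2$ after it. Maximizing over $k$ gives
\begin{equation}\label{LI}
LI_n=\frac n2-\frac12S_n+M_n.
\end{equation}

From now on we view words as strings of signs. Write $\bar w$ for the word
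$w$ with every sign flipped, and $c_\pm(w)$ for the number of sign changes in
$w$ once the letter $\pm$ has been put in front of it. Thus
$c_+(w)=c_-(\bar w)$. For an integer $h\ne0$, call a word an
{\it $h$-passage} if its partial sums reach $h$ for the first time at its
last letter. That last letter has the sign of $h$.

Fix integers $m\ge1$ and $j<m$, and consider words of length $n$. A word with
$M_n\ge m$ and $S_n=j$ must visit $m$, and later $m-1$. Cutting at the first
visit to $m$ and at the next visit to $m-1$, we see that these words are
exactly the products $uvw$ in which
$$u\mbox{ is an $m$-passage},\quad v\mbox{ is a $(-1)$-passage},\quad
w\mbox{ has sum }j-m+1.$$
A word with $S_n=j-2m$ must visit $-1$ and $-m-1$, since $j-2m\le-m-1$.
Cutting at the first visits to these two levels, we see that these words are
exactly the products $v\bar uw$, with the same conditions on $u$, $v$ and
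$w$. Both factorizations are unique, and so
\begin{equation}\label{swap}
uvw\longmapsto v\bar uw
\end{equation}
is a bijection from $\{M_n\ge m,\ S_n=j\}$ onto $\{S_n=j-2m\}$. It preserves
$c_+$. Indeed, $u$ ends with $+$ while $v$ and $\bar u$ end with $-$, so that
\begin{align}\label{turns}
c_+(uvw)&=c_+(u)+c_+(v)+c_-(w)\nonumber\\
&=c_+(v)+c_-(\bar u)+c_-(w)=c_+(v\bar uw).
\end{align}

\section{Binary Markovian Words}

Let now $(X_n)_{n\ge0}$ be a Markov chain, with an arbitrary initial
distribution $(p_1,p_2)$, which moves from $\alpha_1$ to $\alpha_2$ with
probability $a$, and from $\alpha_2$ to $\alpha_1$ with probability $b$. We
write $\bbp_+,\bbe_+$ when $X_0=\alpha_1$, and $\bbp_-,\bbe_-$ when
$X_0=\alpha_2$. Leaving the degenerate cases for the end, assume that $ab>0$
and $a+b<2$. Then $\lambda=1-a-b$ satisfies $|\lambda|<1$. Set
$$(\pi_1,\pi_2)=\Big(\frac b{a+b},\frac a{a+b}\Big),\qquad
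\mu=\pi_1-\pi_2,\qquad
\tilde\sigma^2=\frac{4ab(2-a-b)}{(a+b)^3}.$$

We begin with the endpoint $S_n$. Summing over paths gives, for complex $z$,
$$\bbe e^{zS_n}=(p_1,p_2)\,P_z^n\begin{pmatrix}1\\1\end{pmatrix},\qquad
P_z=\begin{pmatrix}(1-a)e^z&ae^{-z}\\ be^z&(1-b)e^{-z}\end{pmatrix}.$$
Here $\det P_z=\lambda$, and $P_0$ has the distinct eigenvalues $1$ and
$\lambda$. By the quadratic formula, for $z$ near $0$ the eigenvalues of
$P_z$ are distinct and can be written as $e^{\psi(z)}$ and
$\lambda e^{-\psi(z)}$, with $\psi$ analytic and $\psi(0)=0$. Diagonalizing,
\begin{equation}\label{mgf}
\bbe e^{zS_n}=\gamma(z)e^{n\psi(z)}
+(1-\gamma(z))\big(\lambda e^{-\psi(z)}\big)^n,\qquad n\ge0,
\end{equation}
and solving the case $n=1$ for $\gamma(z)$ shows that $\gamma(z)\to1$ as
$z\to0$. The trace of $P_z$ is
$$e^{\psi(z)}+\lambda e^{-\psi(z)}=(1-a)e^z+(1-b)e^{-z}.$$
Differentiating once, and then twice, at $z=0$ gives
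$$(1-\lambda)\psi'(0)=b-a,\qquad
(1-\lambda)\psi''(0)+(1+\lambda)\psi'(0)^2=1+\lambda,$$
that is,
\begin{equation}\label{psi}
\psi(z)=\mu z+\tfrac12\tilde\sigma^2z^2+O(|z|^3).
\end{equation}
Take $z=it/\sqrt n$, with $t$ real. The last term of \eqref{mgf} tends to
$0$, and so $\bbe e^{it(S_n-n\mu)/\sqrt n}\to e^{-\tilde\sigma^2t^2/2}$.
By L\'evy's Continuity Theorem,
\begin{equation}\label{clt}
\frac{S_n-n\mu}{\sqrt n}\Rightarrow N(0,\tilde\sigma^2).
\end{equation}

\medskip
Suppose first that $a=b$, so that $\mu=0$ and $\tilde\sigma^2=(1-a)/a$. We
may assume that $X_0=\alpha_1$. Indeed, $T=\min\{k\ge0:X_k=\alpha_1\}$ is
a.s.\ finite, and $(X_{T+k})_{k\ge0}$ has law $\bbp_+$. The words
$X_1\cdots X_n$ and $X_{T+1}\cdots X_{T+n}$ both arise from
$X_1\cdots X_{T+n}$ by deleting $T$ letters, so their values of $LI_n$ differ
by at most $T$, and $T/\sqrt n\to0$ a.s.

Under $\bbp_+$, a word $w$ of length $n$ has probability
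$a^{c_+(w)}(1-a)^{n-c_+(w)}$. By \eqref{turns}, the bijection \eqref{swap}
preserves probabilities, and we obtain the exact reflection principle
\begin{equation}\label{refl}
\bbp_+(M_n\ge m,\ S_n=j)=\bbp_+(S_n=j-2m),\qquad m\ge1,\ j<m.
\end{equation}
Let $s_n=\tilde\sigma\sqrt n$, fix $x>0$ and $y\le x$, and take
$m=\lceil xs_n\rceil$. Summing \eqref{refl} over $j<ys_n$ and using
\eqref{clt},
\begin{align}\label{joint}
\bbp_+(M_n<xs_n,\ S_n<ys_n)
&=\bbp_+(S_n<ys_n)-\bbp_+(S_n<ys_n-2m)\nonumber\\
&\longrightarrow\Phi(y)-\Phi(y-2x),
\end{align}
where $\Phi$ is the standard normal distribution function. For a standard
Brownian motion $B$, the classical reflection principle
\cite[Section~2.8.A]{KS} states that, for $x>0$ and $y\le x$,
\begin{equation}\label{BM}
\bbp\Big(\max_{0\le t\le1}B(t)<x,\ B(1)<y\Big)=\Phi(y)-\Phi(y-2x).
\end{equation}
The left-hand sides of \eqref{joint} and \eqref{BM} both vanish if $x\le0$,
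and for $y>x$ both keep the value they have at $y=x$. The joint distribution
functions therefore converge everywhere, and
$(M_n,S_n)/s_n\Rightarrow(\max_{0\le t\le1}B(t),B(1))$ in $\bbr^2$. By
\eqref{LI},
\begin{equation}\label{sym}
\frac{LI_n-n/2}{\tilde\sigma\sqrt n}\Rightarrow
-\frac12B(1)+\max_{0\le t\le1}B(t).
\end{equation}

\medskip
Suppose next that $a\ne b$, so that $\mu\ne0$. With
$\pi_{max}=\max\{\pi_1,\pi_2\}=(1+|\mu|)/2$, the identity \eqref{LI} reads
\begin{equation}\label{split}
LI_n-n\pi_{max}=\frac{\operatorname{sgn}\mu}2\,(S_n-n\mu)+D_n,
\end{equation}
where $D_n=M_n$ if $\mu<0$, and $D_n=M_n-S_n$ if $\mu>0$. By \eqref{psi}, we
can fix a small real $z$, with $\mu z<0$, for which both eigenvalues of $P_z$
have modulus less than $1$. Then \eqref{mgf} gives
$$K:=\sum_{k\ge0}\big(\bbe_+e^{zS_k}+\bbe_-e^{zS_k}\big)<\infty.$$
Now $e^{|z|D_n}$ equals $\max_{0\le k\le n}e^{zS_k}$ if $\mu<0$, and
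$\max_{0\le k\le n}e^{z(S_n-S_k)}$ if $\mu>0$. Bounding the maximum by the
sum, and using the Markov property at time $k$ in the second case, we get
$\bbe e^{|z|D_n}\le K$ for all $n$. As $D_n\ge0$, it follows that
$D_n/\sqrt n\to0$ in probability. By \eqref{clt}, \eqref{split} and Slutsky's
Lemma,
\begin{equation}\label{asym}
\frac{LI_n-n\pi_{max}}{\sqrt n}\Rightarrow N(0,\tilde\sigma^2/4).
\end{equation}

\medskip
Only the degenerate cases remain. If $ab=0$, the chain is a.s.\ eventually
constant, and so $n-LI_n$ is a.s.\ bounded. If $a=b=1$, the letters
alternate, and $|LI_n-n/2|\le1$. Together with \eqref{sym} and \eqref{asym},
this proves the following theorem. It is Theorem~3.1 of \cite{HL}, where
$X_0$ is taken to have law $(\pi_1,\pi_2)$, an assumption which its authors
point out can be removed.

\begin{theorem}\label{thm}
Let $(X_n)_{n\ge0}$ be a Markov chain on $\{\alpha_1<\alpha_2\}$, with any
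initial distribution, and with transition probabilities $a\in[0,1]$ from
$\alpha_1$ to $\alpha_2$ and $b\in[0,1]$ from $\alpha_2$ to $\alpha_1$.
If $a=b>0$, then
\begin{equation}\label{main1}
\frac{LI_n-n/2}{\sqrt n}\Rightarrow
\sqrt{\frac{1-a}a}\left(-\frac12B(1)+\max_{0\le t\le1}B(t)\right),
\end{equation}
with $B$ a standard Brownian motion. If $a\ne b$ or $a=b=0$, then
\begin{equation}\label{main2}
\frac{LI_n-n\pi_{max}}{\sqrt n}\Rightarrow N(0,\tilde\sigma^2/4).
\end{equation}
Here $\pi_{max}=\max\{a,b\}/(a+b)$ and
$\tilde\sigma^2/4=ab(2-a-b)/(a+b)^3$ when $a+b>0$, while $\pi_{max}=1$ and
$\tilde\sigma^2=0$ when $a=b=0$. The law $N(0,0)$ is the point mass at $0$.
\end{theorem}

The RSK Young diagram of a binary word has row lengths $R^1_n=LI_n$ and
$R^2_n=n-LI_n$. Applying the map $x\mapsto(x,-x)$ therefore gives the
limiting shape, as in \cite{ChG} and \cite[Corollary~3.1]{HL}.

\begin{corollary}
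In the setting of Theorem~\ref{thm}, let $L$ have the limiting law in
\eqref{main1} or \eqref{main2}, whichever applies. Then
$$\left(\frac{R^1_n-n\pi_{max}}{\sqrt n},\
\frac{R^2_n-n(1-\pi_{max})}{\sqrt n}\right)\Rightarrow(L,-L).$$
\end{corollary}

\begin{Rem}
For $0<a=b<1$ and $X_0=\alpha_1$, the reflection principle also gives the law
of $LI_n$ for finite $n$. Let $q(i)=\bbp_+(S_n=i)$, and let $r\ge0$ be an
integer. By \eqref{refl}, which is trivially true for $m=0$ as well, the
event $\{M_n=m,\ S_n=2m-r\}$ has probability $q(-r)-q(-r-2)$ if $0\le m<r$,
and $q(r)-q(-r-2)$ if $m=r$. It is empty if $m>r$. Hence
$$\bbp_+(2LI_n-n=r)=q(r)+r\,q(-r)-(r+1)\,q(-r-2).$$

The same computation in the limit leads to the GUE. With $\varphi=\Phi'$, the
law in \eqref{BM} has density $2(2x-y)\varphi(2x-y)$ on
$\{x>\max(0,y)\}$. Fixing $r=2x-y$ and integrating over $0<x<r$ shows that
$2\max_{0\le t\le1}B(t)-B(1)$ has density $2r^2\varphi(r)$, $r>0$, in
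agreement with Pitman's theorem \cite{Pi}. This is the density of
$(G_1^2+G_2^2+G_3^2)^{1/2}$ for independent standard normal $G_1,G_2,G_3$.
The limit in \eqref{main1} is thus distributed as $\frac12\sqrt{(1-a)/a}$
times the largest eigenvalue of the traceless GUE matrix
$$\begin{pmatrix}G_1&G_2+iG_3\\ G_2-iG_3&-G_1\end{pmatrix}.$$
\end{Rem}

\end{document}
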